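\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\newcommand{\Walk}{\mathsf{Walk}}
\DeclareMathOperator{\tr}{tr}

\title{Predicting with a Stack and a Vote:\\
A Machine Characterization of $\Q$-Semialgebraic Sets}
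\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao showed that every semialgebraic property of a bounded mean can be predicted from i.i.d.\ data with almost surely finitely many errors. For data on a finite alphabet, we turn this sufficient condition into an exact characterization. A set of laws is semialgebraic over $\Q$ if and only if it can be predicted by a deterministic pushdown automaton that casts votes for finitely many labelled candidates, the prediction being the label of the current leader. The automaton has no clock and never sees the vote totals. The class does not grow if the automaton is randomized and the plurality rule is replaced by any $\Q$-semialgebraic function of the totals. More generally, decision rules definable in an o-minimal structure predict exactly the sets definable in that structure. On laws of full support, a stack alone or a vote alone predicts only constant properties. The construction detects polynomial equalities through competing critical random walks. The converse rests on a definability theorem for random walks with semialgebraic generating functions, which needs no moment assumption.
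\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $X_1,X_2,\ldots$ be i.i.d.\ observations with an unknown law $p$ on a finite alphabet, for example the set of binary $d\times d$ matrices. After each observation, a learner guesses whether $p$ has a given property. The property is \emph{eventually almost surely} (e.a.s.) predictable if some learner makes only finitely many errors with probability one under every $p$ \cite{cover1973,wu2021}.

Zhao \cite{zhao2026} answered a question of Wu and Santhanam by showing that diagonalizability of the mean matrix is e.a.s.-predictable. The reason is general: the same holds for every semialgebraic property of a bounded mean. For unrestricted learners this condition is far from necessary. By the theorem of Dembo and Peres \cite{dembo1994}, it is enough that the property and its complement be $F_\sigma$. This leaves open whether semialgebraicity has a statistical meaning of its own.

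\begin{problem}
\label{prob:main}
Is there a natural class of learners, defined without reference to polynomials, that predicts exactly the semialgebraic properties?
\end{problem}

We show that there is, for finite alphabets and rational coefficients. The learner is a pushdown automaton, that is, a recursive program whose variables take finitely many values. While reading the data it casts votes for candidates labelled $0$ or $1$. Its prediction is the label of the candidate with the most votes so far.

Both directions meet an obstacle. To recognize an equality such as $p(1)=1/2$, the usual predictor compares a count with a threshold between $\sqrt N$ and $N$. Our learner does not know $N$, and the plurality rule has no threshold. In the other direction, recursive calls can have infinite expected length. The totals then grow at several different powers of $N$, with random coefficients, so the outcome cannot be read from a law of large numbers.

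We prove the following for i.i.d.\ data on any finite alphabet.

\begin{enumerate}[(i)]
\item Every $\Q$-semialgebraic set of laws is e.a.s.-predicted by the plurality vote of a deterministic pushdown automaton.
\item No other set is. This remains true for randomized automata with any finite number of write-only integer counters and any $\Q$-semialgebraic decision rule. That larger class includes the predictors of \cite{zhao2026} with rational coefficients, so we obtain a converse to the principle proved there.
\item With decision rules definable in an o-minimal structure, these machines predict exactly the sets definable in that structure. This covers, for instance, likelihood ratios with logarithmic or iterated-logarithm thresholds. No such machine can carry out Cover's test of rationality.
\item Both resources are needed. Without the stack, or without the vote, the learner in (i) predicts only properties that are constant on the laws of full support.
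\end{enumerate}

\paragraph{Status of the question.}
We know of no earlier characterization of semialgebraic sets by a class of learners. Existing criteria for eventual correctness are topological \cite{dembo1994,boeken2026} or computability-theoretic \cite{leshem2026}. A finite automaton cannot drive its error probability to zero on two laws of full support \cite{hellman1970}, although it can with an external clock \cite{cover1969,hirschler1975}.

The closest work concerns probabilistic pushdown automata. Mossel and Peres \cite{mossel2005} proved that an almost surely halting pushdown automaton, fed with coin tosses, accepts with a probability algebraic in the bias. Termination probabilities and long-run averages have been expressed in the first-order theory of the reals \cite{esparza2006,etessami2009,brazdil2005}. These results do not treat nonlinear decisions on several counters whose increments have no mean.

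We borrow several devices from this literature: random walks on the stack \cite{mossel2005}, arithmetic circuits simulated by procedure calls \cite{etessami2009}, the decomposition of a run at its future minima \cite{esparza2006}, and the heavy tails produced by nested critical recursion \cite{brazdil2015,banderier2015}. Write-only counters are the blind counters of Greibach \cite{greibach1978}. Our normalization lemma belongs to the theory of matrix-normalized sums \cite{griffin1986}. Its point is that semialgebraicity forces stochastic compactness, uniformly in the parameter.

\section{Model and main results}
\label{sec:model}

Let $\Sigma$ be a finite alphabet, $\Delta$ the simplex of laws on $\Sigma$, and $\Delta^\circ$ the set of laws of full support. A predictor $(\Phi_N)$ \emph{discerns} disjoint sets $H_1,H_0\subseteq\Delta$ if
\[
 \Pp_p(\Phi_N=b\text{ for all sufficiently large }N)=1
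 \qquad (b\in\{0,1\},\ p\in H_b).
\]
It \emph{predicts} $S\subseteq\Delta$ if it discerns $S$ and $\Delta\setminus S$. A set \emph{separates} $H_1$ from $H_0$ if it contains $H_1$ and is disjoint from $H_0$.

A \emph{machine} has finitely many states, a stack over a finite alphabet, and a vector $T_N\in\Z^k$ of counters. It starts in a fixed state with one symbol on the stack and $T_0=0$. Its \emph{head} is the pair consisting of the state and the top stack symbol. On reading $X_N$, it makes one \emph{move}: it changes state, replaces the top symbol by a possibly empty word, and adds an integer vector to the counters. We assume that the stack is never emptied.

The move is drawn from a finitely supported law with rational probabilities, which depends only on the head and on $X_N$. In particular, it depends neither on $N$ nor on the counters. The machine is \emph{deterministic} if all these laws are point masses. Each head $h$ has a \emph{decision set} $R_h\subseteq\R^k$. If $h_N$ is the head after $N$ moves, the prediction is
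\[
 \Phi_N=\ind{T_N\in R_{h_N}}.
\]
In a \emph{voting machine}, all increments are nonnegative, each counter has a label in $\{0,1\}$, and $\Phi_N$ is the label of the largest counter. Ties go to the smallest index.

A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of sets $\{f\geq0\}$, where the polynomials $f$ have rational coefficients. A map is $\Q$-semialgebraic if its graph is. We identify $\C$ with $\R^2$. By the Tarski--Seidenberg theorem \cite{basu2006}, any first-order formula built from such sets again defines such a set.

\begin{theorem}[Resolution of Problem~\ref{prob:main}]
\label{thm:main}
Let $\Sigma$ be finite and let $H_1,H_0\subseteq\Delta$ be disjoint. The following are equivalent.
\begin{enumerate}[(a)]
\item A $\Q$-semialgebraic set separates $H_1$ from $H_0$.
\item A deterministic voting machine discerns $H_1$ and $H_0$.
\item A machine with $\Q$-semialgebraic decision sets discerns $H_1$ and $H_0$.
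\end{enumerate}
\end{theorem}

For $\Sigma=\{0,1\}^m$, the mean is a rational linear map from $\Delta$ onto $[0,1]^m$. Images and preimages under this map preserve $\Q$-semialgebraicity, which gives the next statement.

\begin{corollary}[Mean properties]
\label{cor:mean}
A set $S\subseteq[0,1]^m$ is $\Q$-semialgebraic if and only if a deterministic voting machine predicts whether $\E X_1\in S$, with almost surely finitely many errors, under every law on $\{0,1\}^m$.
\end{corollary}

An expansion of the real ordered field is \emph{o-minimal} if each of its definable subsets of $\R$ is a finite union of points and intervals. Definitions may use real parameters. The real field with exponentiation is an example \cite{wilkie1996}.

\begin{theorem}[Definable decision rules]
\label{thm:ominimal}
Let $\Sigma$ be finite and let $\cR$ be an o-minimal expansion of the real field. Disjoint sets $H_1,H_0\subseteq\Delta$ are discerned by a machine with $\cR$-definable decision sets if and only if an $\cR$-definable set separates them.
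\end{theorem}

For a coin, the separating set is a finite union of points and intervals. Hence no such machine accepts every rational bias and rejects a dense set of irrational ones, as the test of \cite{cover1973} does.

Section~\ref{sec:construction} builds the voting machine. Section~\ref{sec:walks} proves a separation theorem for random walks, and Section~\ref{sec:converse} applies it to machines.

\section{Predicting polynomial signs by counting votes}
\label{sec:construction}

We describe deterministic machines as programs. A program has finitely many procedures, which may call one another recursively and whose local variables take finitely many values. The stack holds the program points and local variables of the pending calls, and the state carries return values. A move that needs no data discards its observation. The decision to use an observation is made before it is read, so successive calls work on independent samples from $p$.

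Until the proof at the end of this section, assume that $p$ is not a point mass. The program can then generate fair bits by von Neumann's method: read pairs of letters until the two differ, and report which is larger in a fixed order on $\Sigma$.

\subsection{Samplers and walks}

A \emph{sampler} for a function $g(p)$ is a procedure that halts almost surely and returns a value in $\{-1,+1\}$ with mean $g(p)$.

\begin{lemma}[Polynomial samplers]
\label{lem:sampler}
For every integer polynomial $f$ in the coordinates of $p$, there is a constant $c>0$ such that $g=cf$ has a sampler and $|g|\leq1/2$.
\end{lemma}

\begin{proof}
The constant $1$ has a sampler, and a fair sign samples $0$. To sample $p(a)$, read a letter, return $+1$ if it is $a$, and return a fair sign otherwise. Given samplers for $g$ and $g'$, we sample $-g$ by negating, $gg'$ by multiplying independent outputs, and $(g+g')/2$ by choosing between the two with a fair bit.

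Follow an arithmetic circuit for $f$. At a gate with value $u$, maintain samplers for $cu$ and $c$, where $c>0$ is a constant depending on the gate. From pairs $(cu,c)$ and $(c'u',c')$ we obtain the pairs
\[
 \bigl((cu)(c'u'),\ cc'\bigr)
 \qquad\text{and}\qquad
 \Bigl(\frac{(cu)c'\pm c(c'u')}{2},\ \frac{cc'}2\Bigr)
\]
for $uu'$ and $u\pm u'$. A final averaging with $0$ gives $|g|\leq1/2$.
\end{proof}

Suppose that $g\geq0$ has a sampler and that the procedure $\mathsf B$ halts almost surely. Define $\Walk(g;\mathsf B)$ as follows.
\begin{quote}
Run $\mathsf B$, and then sample $g$. If the result is $+1$, return. Otherwise call $\Walk(g;\mathsf B)$ twice and return.
\end{quote}
The number $\tau$ of executions of $\mathsf B$ is the first passage time from $1$ to $0$ of a nearest-neighbour walk with drift $-g$. Thus $\tau<\infty$ almost surely, and $\E\tau=1/g$ if $g>0$. If $g=0$, then $\Pp(\tau>x)=O(x^{-1/2})$, and $G(z)=\E z^\tau=(1-\sqrt{1-z^2})/z$ satisfies
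\begin{equation}
\label{eq:passage}
 1-G(z)=\frac{2\sqrt{1-z}}{\sqrt{1+z}+\sqrt{1-z}}\geq\sqrt{1-z}
 \qquad(0<z<1).
\end{equation}

\subsection{One counter for each inequality}

We let two procedures compete. The first has the larger mean when the polynomial is nonzero. The second has the heavier tail when it vanishes.

\begin{proposition}[Sign counters]
\label{prop:sign}
Let $f_1,\ldots,f_k$ be integer polynomials. There is a deterministic machine with $k$ counters such that, for every $p$ that is not a point mass, almost surely
\[
 T_{N,j}\longrightarrow
 \begin{cases}
 +\infty,&f_j(p)\geq0,\\
 -\infty,&f_j(p)<0,
 \end{cases}
 \qquad j=1,\ldots,k.
\]
Each move changes at most one counter, by $\pm1$.
\end{proposition}

\begin{proof}
Let $g=cf_j$ be given by Lemma~\ref{lem:sampler}. A \emph{round} for $j$ consists of the two calls
\begin{align}
 &\Walk\bigl(g^6;\ \text{add a sample of $g$ to counter $j$}\bigr),
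 \label{eq:light}\\
 &\Walk\bigl(g^2;\ \Walk(g^2;\ \text{add $1$ to counter $j$})\bigr).
 \label{eq:heavy}
\end{align}
The program runs rounds for $j=1,\ldots,k$ cyclically. Every round ends almost surely, and the rounds for a fixed $j$ are i.i.d.

Suppose that $g\neq0$. By Wald's identity, the mean change of the counter in a round is
\[
 g\cdot g^{-6}+g^{-4}=g^{-5}(1+g),
\]
which has the sign of $g$. The number of updates in a round has finite mean, so the number in the $n$th round is $o(n)$ almost surely. The strong law of large numbers gives the stated limit, including at times inside a round.

Suppose that $g=0$. Let $\tau_i$ be the number of updates made by \eqref{eq:light} in round $i$. Since $\E\tau_i^{2/5}<\infty$, almost surely
\[
 \sum_{i\leq n+1}\tau_i
 \leq\Bigl(\sum_{i\leq n+1}\tau_i^{2/5}\Bigr)^{5/2}=O(n^{5/2}).
\]
Let $Y_n$ be the total added by \eqref{eq:heavy} in the first $n$ rounds. Applying \eqref{eq:passage} twice gives
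\[
 \E z^{Y_n}=G(G(z))^n\leq\exp\bigl(-n(1-z)^{1/4}\bigr).
\]
For $n\geq2$, Markov's inequality with $z=1-n^{-3}$ yields $\Pp(Y_n\leq n^3)\leq4\exp(-n^{1/4})$. By the Borel--Cantelli lemma, $Y_n>n^3$ eventually. Throughout round $n+1$ the counter is therefore at least $n^3-O(n^{5/2})$, which tends to $+\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (a)$\Rightarrow$(b)$\Rightarrow$(c)]
Write the separating set $S$ as a Boolean combination of sets $\{f_j\geq0\}$, $1\leq j\leq k$. Introduce a candidate for each $\sigma\in\{-1,+1\}^k$. Its label is the value of the Boolean formula when $f_j\geq0$ is declared true exactly for those $j$ with $\sigma_j=+1$.

Run the program of Proposition~\ref{prop:sign}. Whenever it would add $s\in\{-1,+1\}$ to counter $j$, give one vote to every candidate with $\sigma_j=s$. If $u_N$ updates have occurred by time $N$, candidate $\sigma$ has
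\[
 \frac12\Bigl(u_N+\sum_{j=1}^k\sigma_jT_{N,j}\Bigr)
\]
votes. Eventually the unique leader is the vector of limiting signs, whose label is $\ind{p\in S}$.

To include point masses, add a candidate for each $a\in\Sigma$, with label $\ind{\delta_a\in S}$. The machine remembers $X_1$ and votes for candidate $X_1$ until it sees a different letter. Only then does it start the program above. If $p$ is a point mass, this preliminary phase lasts forever and is correct. Otherwise it ends almost surely, and its finitely many votes are overtaken. This proves (b).

The decision set of a voting machine is given by rational linear inequalities, so (b) implies (c).
\end{proof}

\section{Real algebraic geometry of random walks}
\label{sec:walks}

Let $\T$ be the unit circle, let $r\geq1$, and let $\Theta$ be a $\Q$-semialgebraic set. We call a family $(\mu_\theta)_{\theta\in\Theta}$ of laws on $\Z^r$ \emph{admissible} if the support of each $\mu_\theta$ spans $\R^r$ and
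\[
 \chi_\theta(z)=\sum_{x\in\Z^r}\mu_\theta(x)z^x
\]
is a $\Q$-semialgebraic function of $(\theta,z)\in\Theta\times\T^r$. Write $Z_n$ for the sum of $n$ independent steps with law $\mu_\theta$.

\begin{proposition}[Definable separation]
\label{prop:separation}
Let $(\mu_\theta)$ be admissible, and let $R\subseteq\R^r$ be definable in an o-minimal expansion $\cR$ of the real field. Then an $\cR$-definable subset of $\Theta$ separates
\[
 \{\theta:\Pp_\theta(Z_n\in R)\to1\}
 \qquad\text{from}\qquad
 \{\theta:\Pp_\theta(Z_n\in R)\to0\}.
\]
If $R$ is $\Q$-semialgebraic, the separating set can be taken to be $\Q$-semialgebraic.
\end{proposition}

We do not compute these probabilities. Instead, we find a first-order certificate that a parallelepiped carries mass bounded away from zero, and show that some certified parallelepiped lies entirely inside or entirely outside $R$.

We use the following standard facts about o-minimal expansions of the real field \cite{dries1998}.
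\begin{itemize}
\item Definable choice holds, and a one-parameter family of sets of dimension less than $r$ has total dimension at most $r$.
\item The boundary of a definable subset of $\R^r$ has dimension less than $r$. For nonempty definable $Y$, we have $\dim(\overline Y\setminus Y)<\dim Y$.
\item In a definable family of continuous functions on $[0,1]$, the number of intervals of monotonicity is bounded.
\end{itemize}
The real field with restricted analytic functions, $\R_{\mathrm{an}}$, is o-minimal and polynomially bounded. It therefore has piecewise uniform asymptotics \cite{miller1994,dries1996}:
\begin{enumerate}
\item[(U)] If $f_\theta(\varepsilon)>0$ is definable in $\R_{\mathrm{an}}$ as a function of $(\theta,\varepsilon)\in\Theta\times(0,1)$, then $f_\theta(\varepsilon)\sim c_\theta\varepsilon^{e_\theta}$ as $\varepsilon\downarrow0$, where $c_\theta>0$ and $e_\theta$ takes only finitely many values.
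\end{enumerate}

\subsection{A compact family of limit laws}

In this section $|\cdot|$ is the maximum norm on $\R^r$. Let $W_\lambda$ be the walk evaluated at an independent Poisson time of mean $\lambda$. Its characteristic function is $\exp(-\lambda\Psi_\theta)$, where
\[
 \Psi_\theta(t)=1-\chi_\theta(e^{it_1},\ldots,e^{it_r}).
\]
Put $D_\theta=\operatorname{Re}\Psi_\theta$. On $\Theta\times[-1,1]^r$ this function is definable in $\R_{\mathrm{an}}$. We often omit $\theta$. If $\xi$ has law $\mu_\theta$, then $2D(t)=\E|1-e^{it\cdot\xi}|^2$. Hence $D$ is even and
\begin{equation}
\label{eq:subadditive}
 \sqrt{D(t+t')}\leq\sqrt{D(t)}+\sqrt{D(t')},
 \qquad
 |\Psi(t)-\Psi(t')|\leq\sqrt{2D(t-t')}.
\end{equation}
Since the support of $\mu_\theta$ contains a basis of $\R^r$, we also have
\begin{equation}
\label{eq:quadratic}
 D_\theta(t)\geq c_\theta|t|^2\quad\text{near }t=0,
 \qquad c_\theta>0.
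\end{equation}

\begin{lemma}[Uniform normalization]
\label{lem:normalization}
For every admissible family there is a weakly compact set $\cK$ of infinitely divisible laws on $\R^r$, each having a continuous density, with the following property. For every $\theta$ and all large $\lambda$, there are a vector $b_\lambda$ and an invertible matrix $A_\lambda$, with entries at most $\lambda^{-1/4}$ in modulus, such that every sequence $\lambda\to\infty$ has a subsequence along which $A_\lambda^{\mathsf T}W_\lambda-b_\lambda$ converges in law to a member of $\cK$.
\end{lemma}

\begin{proof}
The constants $B,a,C$ below do not depend on $\theta$. How small $\varepsilon$ must be may depend on $\theta$.

\emph{Step 1: control along rays.}
Choose an integer $B$ such that, for every $\theta$ and $|t|\leq1$, the function $s\mapsto D(st)$ has at most $B$ intervals of monotonicity on $[0,1]$. If $|t|\leq1/B$, apply this to $Bt$. Then $s\mapsto D(st)$ is monotone on $[j,j+1]$ for some integer $0\leq j<B$. By \eqref{eq:subadditive}, its square root is at most $B\sqrt{D(t)}$ at both endpoints, and hence on the whole interval. Writing $st=(j+s)t-jt$ and using evenness, we obtain
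\begin{equation}
\label{eq:rays}
 \sqrt{D(st)}\leq2B\sqrt{D(t)}
 \qquad(|s|\leq1,\ |t|\leq1/B).
\end{equation}

\emph{Step 2: a basis at each scale.}
For $0<\varepsilon<1$, set
\[
 K(\varepsilon)=\{t:|t|\leq\varepsilon^{1/4},\ D(t)\leq\varepsilon\},
 \qquad
 v(\varepsilon)=\max_{t_1,\ldots,t_r\in K(\varepsilon)}|\det(t_1,\ldots,t_r)|.
\]
The sets $K(\varepsilon)$ are compact neighbourhoods of $0$ and increase with $\varepsilon$, so $v(\varepsilon)>0$. Let $V_\varepsilon$ be a matrix whose columns attain the maximum. By \eqref{eq:quadratic}, its entries are $O(\sqrt\varepsilon)$.

Apply (U) to $v$, and choose $a\geq1$ strictly larger than all the exponents. For every fixed $L>1$ and all small $\varepsilon$, we have $v(L\varepsilon)\leq L^av(\varepsilon)$. Since the columns of $V_\varepsilon$ lie in $K(L\varepsilon)$, Cramer's rule gives
\begin{equation}
\label{eq:cramer}
 |V_\varepsilon^{-1}t|\leq L^a
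 \qquad\text{for all }t\in K(L\varepsilon).
\end{equation}

\emph{Step 3: a lower bound.}
Fix $u$ and $L>1$ with $|u|>L^a$. For small $\varepsilon$, \eqref{eq:cramer} shows that $V_\varepsilon u\notin K(L\varepsilon)$. Since $|V_\varepsilon u|=O(\sqrt\varepsilon)$, this forces $D(V_\varepsilon u)>L\varepsilon$. Therefore
\begin{equation}
\label{eq:lower}
 \liminf_{\varepsilon\downarrow0}\frac{D(V_\varepsilon u)}{\varepsilon}
 \geq|u|^{1/a}\qquad(|u|>1).
\end{equation}

\emph{Step 4: an upper bound.}
By \eqref{eq:subadditive} and \eqref{eq:rays}, for small $\varepsilon$ we have $D(V_\varepsilon u)\leq(2Br)^2\varepsilon$ whenever $|u|\leq1$. Given $0<\delta<1/r$, put $L=(r\delta)^{-1/a}$. By \eqref{eq:cramer} at scale $\varepsilon/L$, the entries of $V_{\varepsilon/L}^{-1}V_\varepsilon$ are at most $L^a$ in modulus. Thus $|u|\leq\delta$ implies $V_\varepsilon u=V_{\varepsilon/L}u'$ with $|u'|\leq1$. It follows that
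\begin{equation}
\label{eq:upper}
 \limsup_{\varepsilon\downarrow0}\ \sup_{|u|\leq\delta}
 \frac{D(V_\varepsilon u)}{\varepsilon}\leq(2Br)^2(r\delta)^{1/a}.
\end{equation}

\emph{Step 5: the limits.}
Put $A_\lambda=V_{1/\lambda}$ and $Y=A_\lambda^{\mathsf T}W_\lambda$. Let $b_\lambda$ be a vector of coordinatewise medians of $Y$, and let $Y'$ be an independent copy of $Y$. The characteristic function of $Y-Y'$ is $\exp(-2\lambda D(A_\lambda u))$. The symmetrization and truncation inequalities give
\[
 \Pp(|Y_j-b_{\lambda,j}|>2/\delta)
 \leq2\,\Pp(|Y_j-Y'_j|>2/\delta)
 \leq8\sup_{|u|\leq\delta}\lambda D(A_\lambda u).
\]
By \eqref{eq:upper}, there is $C$ such that $\limsup_\lambda\Pp(|Y-b_\lambda|>x)\leq Cx^{-1/a}$ for all $x>0$.

Let $\cK$ consist of the infinitely divisible laws $\nu$ with
\[
 \nu(|y|>x)\leq Cx^{-1/a}\quad(x>0),
 \qquad
 |\widehat\nu(u)|\leq\exp(-|u|^{1/a})\quad(|u|>1).
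\]
Weak limits of infinitely divisible laws are infinitely divisible. So $\cK$ is closed and tight, and hence compact. Its members have integrable characteristic functions and therefore continuous densities. Along any sequence $\lambda\to\infty$, the laws of $Y-b_\lambda$ are infinitely divisible and tight. By the tail bound and \eqref{eq:lower}, their limit points lie in $\cK$.
\end{proof}

\subsection{A first-order certificate}

\begin{lemma}[A subcube on one side]
\label{lem:grid}
Let $R\subseteq\R^r$ be definable in an o-minimal expansion of the real field. There is an integer $J$ with the following property. If a cube is divided into $J^r$ equal closed subcubes and $\alpha$ is an invertible affine map, then some subcube is contained in $\alpha(R)$ or disjoint from it.
\end{lemma}

\begin{proof}
It suffices to treat $[0,1]^r$. Suppose that for every $\delta>0$ there is an invertible affine $\alpha_\delta$ such that each point of the cube is within $\delta$ of $\alpha_\delta(\partial R)$. Choose $\alpha_\delta$ definably. Then
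\[
 Y=\{(\delta,y):\delta>0,\ y\in\alpha_\delta(\partial R)\}
\]
has dimension at most $r$, while $\overline Y\setminus Y$ contains $\{0\}\times[0,1]^r$. This is impossible.

Hence there is $\delta>0$ such that, for every $\alpha$, some point of the cube has distance greater than $\delta$ from $\alpha(\partial R)$. If $J>1/\delta$, a subcube containing that point is connected and misses the boundary of $\alpha(R)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
If $\Pp_\theta(Z_n\in R)$ converges, then $\Pp_\theta(W_\lambda\in R)$ has the same limit, so we work with $W_\lambda$. Take $\cK$ and $J$ from the two lemmas.

An infinitely divisible law has characteristic function $e^{-\psi}$ for a unique continuous $\psi$ with $\psi(0)=0$, called its exponent. For these laws, weak convergence is equivalent to locally uniform convergence of the exponents \cite[Section 7]{sato1999}.

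\emph{Step 1: finitely many models.}
For each $\nu\in\cK$, choose a cube with rational vertices on which the density of $\nu$ is positive. Let $\mathcal Q_\nu$ be its collection of $J^r$ subcubes. Choose $c_\nu>0$ smaller than the $\nu$-mass of the interior of each subcube.

By the portmanteau theorem, there is an integer $l_\nu$ such that an infinitely divisible law gives each of these subcubes mass at least $c_\nu$ whenever its exponent is within $3/l_\nu$ of $\psi_\nu$ on $\{|u|\leq l_\nu\}$. Choose a polynomial $P_\nu$ with coefficients in $\Q(i)$ such that the condition
\begin{equation}
\label{eq:neighbourhood}
 \sup_{|u|\leq l_\nu}|\psi(u)-P_\nu(u)|<1/l_\nu
\end{equation}
holds for $\psi=\psi_\nu$. This condition defines an open neighbourhood of $\nu$ among the infinitely divisible laws. By compactness, the neighbourhoods indexed by some finite set $\cK_0$ cover $\cK$. Put $c=\min_{\nu\in\cK_0}c_\nu$.

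\emph{Step 2: removing the trigonometric functions.}
The function $\max_{|t|\leq\delta}D_\theta(t)$ is positive and tends to $0$ with $\delta$. By (U), it is $O_\theta(\delta^\beta)$ for some $\beta>0$ independent of $\theta$. Fix an integer $L>8/\beta$. Let $\rho$ be the Taylor polynomial of $\tan(t/2)$ of degree $L$, and put
\[
 \widetilde\Psi_\theta(t)=1-\chi_\theta\Bigl(
 \frac{1+i\rho(t_1)}{1-i\rho(t_1)},\ldots,
 \frac{1+i\rho(t_r)}{1-i\rho(t_r)}\Bigr).
\]
This function is $\Q$-semialgebraic in $(\theta,t)$. It equals $\Psi_\theta(t')$, where $t'_j=2\arctan\rho(t_j)=t_j+O(|t_j|^L)$. For fixed $\theta$, \eqref{eq:subadditive} therefore gives
\begin{equation}
\label{eq:approximation}
 \lambda\,|\widetilde\Psi_\theta(Au)-\Psi_\theta(Au)|
 =O(\lambda^{1-L\beta/8})\longrightarrow0,
\end{equation}
uniformly over bounded $u$ and matrices $A$ with entries at most $\lambda^{-1/4}$ in modulus.

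\emph{Step 3: the formula.}
Let $\Theta_1$ be the set of $\theta\in\Theta$ with the following property. For all sufficiently large real $\lambda$, there are $\nu\in\cK_0$, $Q\in\mathcal Q_\nu$, $b\in\R^r$, and an invertible $A$ with entries at most $\lambda^{-1/4}$ in modulus, such that
\begin{align}
 &\bigl|\lambda\widetilde\Psi_\theta(Au)+iu\cdot b-P_\nu(u)\bigr|
 \leq\frac{3}{2l_\nu}\qquad\text{for all }|u|\leq l_\nu,
 \label{eq:certificate-law}\\
 &\{x:A^{\mathsf T}x-b\in Q\}\subseteq R.
 \label{eq:certificate-set}
\end{align}
There are finitely many pairs $(\nu,Q)$, so this is a first-order formula with rational constants and a predicate for $R$. Thus $\Theta_1$ is $\cR$-definable, and it is $\Q$-semialgebraic if $R$ is.

\emph{Step 4: separation.}
The exponent of $A^{\mathsf T}W_\lambda-b$ is $\lambda\Psi_\theta(Au)+iu\cdot b$. For fixed $\theta$ and large $\lambda$, \eqref{eq:approximation} and \eqref{eq:certificate-law} place it within $3/l_\nu$ of $\psi_\nu$ on $\{|u|\leq l_\nu\}$. Hence \eqref{eq:certificate-law} implies
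\begin{equation}
\label{eq:mass}
 \Pp_\theta(A^{\mathsf T}W_\lambda-b\in Q)\geq c
 \qquad\text{for every }Q\in\mathcal Q_\nu.
\end{equation}
If $\theta\in\Theta_1$, it follows from \eqref{eq:certificate-set} that $\Pp_\theta(W_\lambda\in R)\geq c$ for all large $\lambda$. So this probability does not tend to $0$.

Conversely, suppose that it tends to $1$. Take $A=A_\lambda$ and $b=b_\lambda$ from Lemma~\ref{lem:normalization}. For all large $\lambda$, the law of $A^{\mathsf T}W_\lambda-b$ satisfies \eqref{eq:neighbourhood} for some $\nu\in\cK_0$. Otherwise a sequence outside the open cover would have a limit point in $\cK$. By \eqref{eq:approximation}, condition \eqref{eq:certificate-law} holds for large $\lambda$.

Lemma~\ref{lem:grid} supplies $Q\in\mathcal Q_\nu$ whose preimage under $x\mapsto A^{\mathsf T}x-b$ is contained in $R$ or disjoint from it. In the second case, \eqref{eq:mass} gives $\Pp_\theta(W_\lambda\notin R)\geq c$, which fails for large $\lambda$. Thus \eqref{eq:certificate-set} holds, and $\theta\in\Theta_1$.
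\end{proof}

\section{From machines to random walks}
\label{sec:converse}

Fix a machine. We show that its counters, observed at suitable random times, form an admissible family of random walks.

A \emph{run from the head $h=(q,\gamma)$} is a finite sequence of letters and moves, starting in state $q$ with the single symbol $\gamma$ on the stack. It cannot continue after that stack is emptied. Such runs describe the machine from any configuration with head $h$, until the stack falls below its initial height. For a run $w$, let $|w|$ be its length, $\pi_p(w)$ its probability, and $\xi(w)\in\Z^k$ its total increment.

A run \emph{survives} if it does not empty the stack. An \emph{$h$-loop} is a nonempty surviving run from $h$ that ends with head $h$ and has no intermediate time at which the head is $h$ and the height is at most all later heights in the run. Every surviving run from $h$ that ends with head $h$ factors uniquely into $h$-loops, by cutting at all such times.

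\begin{lemma}[Loop generating function]
\label{lem:loops}
Let $e_h(p)$ be the probability that the machine started from $h$ survives forever. Then $e_h$ is $\Q$-semialgebraic on $\Delta$. The series
\[
 \chi_h(p,z)=\sum_{w\text{ an $h$-loop}}\pi_p(w)z^{\xi(w)}
\]
converges absolutely and is $\Q$-semialgebraic on $\Delta\times\T^k$.
\end{lemma}

\begin{proof}
For $0<s\leq1$, give a run $w$ the weight $s^{|w|}\pi_p(w)z^{\xi(w)}$. Let $x_{q,\gamma,q'}$ be the total weight of the runs from $(q,\gamma)$ that empty the stack and end in state $q'$. A first move to state $q_0$ that replaces $\gamma$ by $\gamma_1\cdots\gamma_l$ contributes its weight times
\[
 \sum_{q_1,\ldots,q_l:\ q_l=q'}\ \prod_{j=1}^l x_{q_{j-1},\gamma_j,q_j},
\]
read as $\ind{q_0=q'}$ when $l=0$. Hence
\begin{equation}
\label{eq:system}
 x=sF_{p,z}(x),
\end{equation}
where $F$ is a polynomial in $p,z,\bar z,x$ with nonnegative rational coefficients. Iterating \eqref{eq:system} from $0$ lists the emptying runs by the depth of this decomposition, so the iterates converge to $x$.

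In particular, the value $x^*(p)$ at $s=1$, $z=(1,\ldots,1)$ is the least nonnegative fixed point of $F_{p,1}$. This description is first-order. Thus $x^*$ and $e_h=1-\sum_{q'}x^*_{h,q'}$ are $\Q$-semialgebraic.

Now let $s<1$. We claim that $x$ is the only complex solution of \eqref{eq:system} whose coordinates are bounded in modulus by those of $x^*(p)$. Let $y$ be such a solution, and expand the $n$th iterate $(sF_{p,z})^n(y)$. Every term containing a coordinate of $y$ carries at least $n$ factors $s$. Coordinatewise, therefore,
\[
 \bigl|y-(sF_{p,z})^n(0)\bigr|\leq s^nF_{p,1}^n(x^*)=s^nx^*.
\]
Letting $n\to\infty$ proves the claim. So $x$ is $\Q$-semialgebraic in $(p,s,z)$ for $s<1$.

Let $U_{h,h'}$ be the total weight of the surviving runs from $h$ that end with head $h'$, including the empty run when $h=h'$. The sum of the absolute values of these weights is at most $1/(1-s)$. Cut a nonempty surviving run at the first positive time at which its height is minimal among positive times. The initial piece is a move writing some $\gamma_1\cdots\gamma_l$, followed by runs removing $\gamma_1,\ldots,\gamma_{j-1}$ for some $j\leq l$. The remainder is a surviving run from a head with top symbol $\gamma_j$.

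The total weights of the initial pieces thus form a matrix $\Lambda$ with entries polynomial in $s,p,z,\bar z,x$. Repeating the decomposition gives the absolutely convergent expansion
\[
 U=\sum_{n\geq0}\Lambda^n=(I-\Lambda)^{-1}.
\]

Finally, let $\ell(p,s,z)$ be the total weight of the $h$-loops. Unique factorization gives $U_{h,h}=\sum_{n\geq0}\ell^n$. Taking $z=1$ shows that $\ell(p,s,1)<1$, so the loop probabilities sum to at most $1$. Moreover, $\ell=1-1/U_{h,h}$ is $\Q$-semialgebraic. By dominated convergence, $\chi_h=\lim_{s\uparrow1}\ell$, and a limit is first-order definable.
\end{proof}

Fix a nonempty $\Sigma_0\subseteq\Sigma$, and let $\Delta_0$ be the set of laws with support exactly $\Sigma_0$. The runs of positive probability are the same for all $p\in\Delta_0$. For each head $h$ reached by such a run from the initial configuration, fix one such run $w_h$ and put
\[
 \Theta_h=\{p\in\Delta_0:e_h(p)>0,\ \chi_h(p,1)=1\}.
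\]
These sets are $\Q$-semialgebraic by Lemma~\ref{lem:loops}. Call $N$ a \emph{cut time} if the stack never afterwards falls below its height at time $N$.

\begin{lemma}[Regeneration]
\label{lem:regeneration}
The sets $\Theta_h$ cover $\Delta_0$. If $p\in\Theta_h$, the event that the machine begins with $w_h$ and that $|w_h|$ is a cut time has positive probability. Given this event, the rest of the trajectory is a sequence of i.i.d.\ $h$-loops with law $\pi_p$.
\end{lemma}

\begin{proof}
Let $w$ be any initial run ending with head $h$, and let $w_1,\ldots,w_n$ be $h$-loops. Consider the event that the machine begins with $ww_1\cdots w_n$ and that the end of this run is a cut time. Its probability is
\begin{equation}
\label{eq:renewal}
 \pi_p(w)\,\pi_p(w_1)\cdots\pi_p(w_n)\,e_h(p).
\end{equation}
On this event, the cut times with head $h$ from $|w|$ to the end of $w_n$ are exactly the endpoints of the loops. As $w_1,\ldots,w_n$ vary, these events therefore partition the event that the machine begins with $w$, that $|w|$ is a cut time, and that at least $n$ later cut times have head $h$. For $p\in\Theta_h$, take $w=w_h$ and divide \eqref{eq:renewal} by $\pi_p(w_h)e_h(p)>0$. This proves the last two assertions.

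Every infinite trajectory has infinitely many cut times, because the height attains a minimum after any given time. So for each $p\in\Delta_0$ there are a head $h$ and an initial run $w$ ending with $h$ such that, with positive probability, the machine begins with $w$, the time $|w|$ is a cut time, and infinitely many later cut times have head $h$. By \eqref{eq:renewal}, this probability is at most $\pi_p(w)\chi_h(p,1)^ne_h(p)$ for every $n$. Since $\chi_h(p,1)\leq1$, we conclude that $p\in\Theta_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c)$\Rightarrow$(a), and of Theorem~\ref{thm:ominimal}]
Suppose that the machine discerns $H_1$ and $H_0$. Fix $\Sigma_0$ and $h$ as above. The increments of the $h$-loops of positive probability span a rational subspace of $\R^k$, the same for all $p\in\Theta_h$. Let $r$ be its dimension. Choose $r$ coordinates that map this subspace isomorphically onto $\R^r$, and let $\iota$ be the inverse map, which is linear and rational.

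Let $Z_n$ consist of the chosen coordinates of the total increment of $n$ independent loops, and put
\[
 R=\{x\in\R^r:\xi(w_h)+\iota(x)\in R_h\}.
\]
Given the event in Lemma~\ref{lem:regeneration}, the prediction at the end of the $n$th loop is $\ind{Z_n\in R}$. Conditioning on an event of positive probability preserves almost sure convergence. Hence
\[
 \Pp_p(Z_n\in R)\longrightarrow b
 \qquad(p\in H_b\cap\Theta_h).
\]

If $r=0$, this probability is constant, so $\varnothing$ or $\Theta_h$ separates $H_1\cap\Theta_h$ from $H_0$. If $r\geq1$, the generating function of a step is obtained from $\chi_h$ by setting the other variables equal to $1$. The family is therefore admissible, and Proposition~\ref{prop:separation} gives a subset of $\Theta_h$ that separates $H_1\cap\Theta_h$ from $H_0$.

The union of these sets over the finitely many pairs $(\Sigma_0,h)$ separates $H_1$ from $H_0$. It is $\Q$-semialgebraic, respectively $\cR$-definable, if the decision sets are.

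It remains to prove sufficiency in Theorem~\ref{thm:ominimal}, which is the argument of \cite[Section 3]{zhao2026}. By cell decomposition, a definable set is a Boolean combination of finitely many nonempty closed definable sets $C$. Let the counters count the letters, and let $\widehat p_N$ be the empirical law. Almost surely $\|\widehat p_N-p\|=o(N^{-1/4})$, so the test $\operatorname{dist}(\widehat p_N,C)\leq N^{-1/4}$ eventually decides whether $p\in C$. The Boolean combination of these tests is a definable function of the counters.
\end{proof}

\section{A stack alone or a vote alone}
\label{sec:sharpness}

The two resources in Theorem~\ref{thm:main}(b) work only in combination.

\begin{theorem}[Failure with one resource]
\label{thm:sharp}
Let $S\subseteq\Delta^\circ$. Suppose that $S$ and $\Delta^\circ\setminus S$ are discerned by
\begin{enumerate}[(a)]
\item a machine whose prediction depends only on its head, or
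\item a voting machine that never changes its stack.
\end{enumerate}
Then $S=\varnothing$ or $S=\Delta^\circ$.
\end{theorem}

\begin{proof}
Since $\Delta^\circ$ is connected, it suffices to show that $\ind{p\in S}$ is locally constant.

(a) Let $e_h^b(p)$ be the probability that the machine started from $h$ survives forever and always predicts $b$. This is the survival probability of a modified automaton that erases its stack once it meets a head predicting $1-b$. By Lemma~\ref{lem:continuity} in the appendix, it is continuous on $\Delta^\circ$.

If $e_h^b(p)>0$ for some reachable $h$, the predictions converge to $b$ with positive probability, so $\ind{p\in S}=b$. Conversely, if $\ind{p\in S}=b$, some cut time follows the last error almost surely, so $e_h^b(p)>0$ for some reachable $h$. Reachability does not depend on $p\in\Delta^\circ$. Hence both $S$ and its complement are open.

(b) The states form a finite Markov chain. Fix a state in a reachable closed communicating class, and condition on a fixed run leading to it. At successive returns the counters equal $t_0+Z_n$, where $Z_n$ is a random walk with finite variance. The support of its step does not depend on $p\in\Delta^\circ$, and its mean is continuous in $p$.

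Fix $p_0$, and let $I$ be the set of candidates of maximal mean under $p_0$. For $p$ near $p_0$, the leader at the return times eventually belongs to $I$. Consider the walk of differences $(Z_{n,i}-Z_{n,j})_{i,j\in I}$, and let $V$ be the span of its steps. The kernels of those coordinate functionals that are nonzero on $V$ divide $V$ into open cones. When all these functionals are large in modulus, the cone determines the leader in $I$, because the remaining comparisons are fixed by $t_0$ and the rule for ties.

Under every $p\in\Delta^\circ$, each of these functionals is a random walk whose step is not identically zero, so its modulus tends to infinity in probability. Under $p_0$, the walk of differences is centred, with covariance nondegenerate on $V$. By the central limit theorem, each cone has positive limiting probability. Correctness at $p_0$ forces all the cones to give the label $\ind{p_0\in S}$. The limiting prediction is therefore the same for all $p$ near $p_0$.
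\end{proof}

The counters must also be hidden from the control. If it can test even one counter for zero, then that counter and the stack simulate a two-counter machine, and hence any Turing machine \cite{minsky1967}. Discarding observations while it computes, such a machine can run the closed-set test of Section~\ref{sec:converse} for the set of biases $\{0\}\cup\{1/n:n\geq1\}$. That set is not definable in any o-minimal structure.

\section{The matrix case and interpretive limits}
\label{sec:matrix}

For diagonalizability, the automaton can be small.

\begin{corollary}
\label{cor:matrix}
For every $d$, there is a deterministic machine with $d^{O(1)}$ states and stack symbols and $3d$ counters with the following property. Under every law on $\{0,1\}^{d\times d}$ other than a point mass, the signs of the counters almost surely stabilize, and their limits determine whether $M=\E X_1$ is diagonalizable over $\C$ and whether it is diagonalizable over $\R$.
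\end{corollary}

\begin{proof}
For $1\leq j\leq d$, put
\[
 g_j=\det\bigl(\tr((M^a)^{\mathsf T}M^b)\bigr)_{0\leq a,b<j},
 \qquad
 h_j=\det\bigl(\tr M^{a+b}\bigr)_{0\leq a,b<j}.
\]
Since $g_j$ is the Gram determinant of $I,\ldots,M^{j-1}$, the minimal polynomial has degree $r=\max\{j:g_j>0\}$. Let $\lambda_1,\ldots,\lambda_s$ be the distinct eigenvalues, with multiplicities $m_i$. Then $s\leq r$, with equality exactly when $M$ is diagonalizable over $\C$.

The matrix defining $h_r$ represents Hermite's form $f\mapsto\sum_im_if(\lambda_i)^2$ on real polynomials of degree less than $r$ \cite{basu2006}. By the Vandermonde determinant, it is nonsingular exactly when $s=r$. In that case it is positive definite exactly when every $\lambda_i$ is real: otherwise interpolate $\pm\sqrt{-1}$ at a conjugate pair and $0$ at the other eigenvalues. Thus $M$ is diagonalizable over $\C$ if and only if $h_r\neq0$, and over $\R$ if and only if $h_1,\ldots,h_r>0$.

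Apply Proposition~\ref{prop:sign} to the polynomials $-g_j,h_j,-h_j$. They have division-free circuits of size $d^{O(1)}$ in the entries of $M$ \cite{berkowitz1984}, and Lemma~\ref{lem:sampler} uses a bounded number of stack symbols per gate. An entry of $M$ is sampled by inspecting that entry of one observation. Fair bits are obtained by applying von Neumann's method to one entry at a time, cycling through the entries until a pair differs. This needs $O(d^2)$ further symbols.
\end{proof}

The results have the following limits.
\begin{enumerate}[(i)]
\item The alphabet is finite. Observations in $[0,1]^m$ must first be rounded at random to $\{0,1\}^m$, which preserves the mean.
\item No useful bound on the last error time is claimed. Where one of the polynomials vanishes, a round has infinite expected length. The size bound in Corollary~\ref{cor:matrix} concerns the program, not the stack height or the sample size.
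\item The converse uses almost sure correctness, because the cut times may be very sparse. We do not prove it for predictors that are only consistent in probability.
\item The separating formula comes from a compactness argument, and we give no bound on its size.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

For i.i.d.\ data on a finite alphabet, three notions coincide: semialgebraicity over $\Q$, predictability by the vote of a deterministic pushdown automaton, and predictability by a randomized pushdown automaton with write-only counters and a $\Q$-semialgebraic decision rule. For these learners, semialgebraic separation plays the part that $F_\sigma$ separation plays for unrestricted ones. Critical recursion replaces the shrinking confidence radius, and the limit laws it produces are regular enough to keep the predicted set definable.

Three questions remain. How many candidates does a given property require? Is the correctness of a given voting machine decidable? What can be predicted by several stacks that share their data and counters but do not communicate?

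\section{Disclosure}

This paper, including its proofs, was produced by an AI system. It has not had independent expert review.

\appendix
\section{Continuity of survival probabilities}
\label{app:continuity}

The following lemma is used only in Theorem~\ref{thm:sharp}(a). Its proof is a standard convexity argument for monotone polynomial systems; compare \cite{etessami2009}.

\begin{lemma}
\label{lem:continuity}
For every pushdown automaton, the least fixed point $x^*(p)$ of $F_{p,1}$ is continuous on $\Delta^\circ$. Hence so is each survival probability $e_h$.
\end{lemma}

\begin{proof}
The coordinates of $x^*(p)$ that vanish are the same for all $p\in\Delta^\circ$. Delete them, together with the monomials containing them. The remaining monomials, and thus the graph of dependencies between variables, do not depend on $p$.

Let $p_n\to p$ in $\Delta^\circ$, and pass to a subsequence along which $x^*(p_n)\to y$. Then $y$ is a fixed point of $F_{p,1}$, so $y\geq x:=x^*(p)>0$. Suppose that $y\neq x$. Choose a strongly connected component on which they differ, such that they agree on all outside variables on which that component depends.

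Substitute the outside coordinates of $x^*(p_n)$ and of $x$ into the equations of this component. This gives monotone polynomial maps $G_n\to G$. From now on, restrict all vectors to the component. The least nonnegative fixed points of $G_n$ and $G$ are $x^*(p_n)$ and $x$, and $G(y)=y$. Strong connectivity gives $y>x$ in every coordinate.

If $G$ is affine, then $x-\varepsilon(y-x)$ is a smaller nonnegative fixed point for small $\varepsilon>0$, a contradiction. Otherwise put $z=(x+y)/2$. Each monomial is convex along the segment from $x$ to $y$, and strictly so if its degree is at least two. Thus $G(z)\leq z$, with strict inequality in some coordinate. Iteration spreads the strict inequality through the component, so $G^L(z)<z$ in every coordinate for some $L$.

For large $n$, we then have $G_n^L(z)\leq z$. Iterating from $0$ gives $x^*(p_n)\leq z$. Hence $y\leq z$, which is again a contradiction.
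\end{proof}

\end{document}
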